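# ON THE COMPLEXITY OF FINDING THE LEXICOGRAPHIC SET AND THE QUASI-STABILITY RADIUS OF A VECTOR QUADRATIC BOOLEAN PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lexicographic set of a problem with $m$ criteria consists of the solutions that are lexicographically optimal for at least one of the $m!$ orders of the criteria. For unconstrained quadratic Boolean problems, with $m$ part of the input, we classify the complexity of listing this set on every minor-closed class of interaction graphs. If the class omits a star, the set can be listed with polynomial delay. If it contains all stars but omits a broom, the set can be listed in output-quasi-polynomial time, but not in output-polynomial time unless FPT = W[1]. If it contains all brooms, output-polynomial time is impossible unless P = NP. Computation of the quasi-stability radius obeys the same trichotomy. The first algorithm also lists, with polynomial delay, the lexicographic set of any matroid with linear criteria.

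**MSC 2020.** 90C31, 90C29, 90C09, 68Q25.

The stability of vector discrete problems under perturbations of the criteria is the subject of a long series of papers, among them [1]–[3]. In [2] radii of stability were studied for a lexicographic problem on a system of subsets. Emelichev and Nikulin [1] obtained exact formulas for the stability and quasi-stability radii of the lexicographic set of a quadratic Boolean problem. In [3] bounds were given for the Pareto set under Hölder norms.

The formulas of [1] range over the lexicographic set or its complement, and the definition of this set ranges over all $m!$ orders. It is therefore natural to ask when the set can actually be found and the formulas evaluated. For one linear criterion, the stability radius of an optimal solution is computable in polynomial time whenever the problem is polynomially solvable [4]. For several criteria, [5] studies the listing of the Pareto front and of its extreme points in time polynomial in the input and output. We know of no corresponding classification for the lexicographic set when $m$ grows.

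Here we answer the question for the listing problem and for the quasi-stability radius, for unconstrained problems whose interaction graphs belong to an arbitrary minor-closed class (Theorems 2 and 3). A broom is a star with a path attached to its centre.

| The class | Listing the lexicographic set | Quasi-stability radius |
|---|---|---|
| omits a star | polynomial delay | polynomial time |
| contains all stars, omits a broom | output-quasi-polynomial; not output-polynomial unless FPT = W[1] | quasi-polynomial; not polynomial unless FPT = W[1] |
| contains all brooms | not output-polynomial unless P = NP | positivity is coNP-hard |

Thus the boundary lies inside the class of trees, where the problem for any single order is easy. The other notion of [1], stability, is coNP-hard to recognize even without quadratic terms (Theorem 4).

The algorithms rest on two results. Theorem 1 generates all lexicographic optima from local moves. It applies to any feasible set with a suitable neighbourhood structure, in particular to matroids. Lemma 2 shows that, on graphs without long paths, every lexicographically optimal vector is obtained by choosing only polylogarithmically many leading criteria, measured in the number of such vectors.

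Several ideas have earlier sources. The greedy test in Property 2 is the one used for AND/OR precedence constraints [6]. The proof of Theorem 1 has the form of a proximity search [7]. For linear criteria on the whole cube a simpler traversal is available, namely the walk on chambers of [8]. Lemma 2 uses the union-of-copies argument of Bollobás and Thomason [9]. Proving hardness by hiding further solutions behind a few known ones goes back to [10].

## 1. BASIC DEFINITIONS

Put $N_m=\{1,\dots,m\}$ and $\mathbf E^n=\{0,1\}^n$. Let $X\subseteq\mathbf E^n$, $|X|>1$. The problem $Z^m(A,b)$ has the vector criterion $f=(f_1,\dots,f_m)$, where

$$f_k(x)=\langle A_kx,x\rangle+\langle b_k,x\rangle\longrightarrow\min_{x\in X},\qquad k\in N_m .$$

The coefficients are integers written in binary, and $S$ denotes the length of the input. Constant terms affect nothing below and will be allowed. The problem is *unconstrained* if $X=\mathbf E^n$.

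For a finite sequence $\sigma$ of indices from $N_m$ define $X_\sigma$ by

$$X_\emptyset=X,\qquad X_{\sigma k}=\operatorname{Argmin}\{f_k(x):x\in X_\sigma\}.$$

We call $\sigma$ *admissible for* $x$ if $x\in X_\sigma$, and *complete* if it contains every index. Repeated indices have no effect, so complete sequences give the same sets as permutations. The *lexicographic set* and the set of *lexicographic vectors* are

$$L=\bigcup_{\sigma\text{ complete}}X_\sigma,\qquad V=f(L).$$

A vector of $\mathbb R^m$ is *$\sigma$-negative* if, when its coordinates are read along $\sigma$, a nonzero one occurs and the first such coordinate is negative. Thus $x\in X_\sigma$ if and only if no difference $f(z)-f(x)$, $z\in X$, is $\sigma$-negative. A complete $\sigma$ defines in this way a total order on $\mathbb R^m$, compatible with addition. The least element of a finite set $Y$ in this order is denoted by $\min_\sigma Y$.

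An algorithm listing $L$ has *polynomial delay* if the time before the first output, between consecutive outputs and after the last one is polynomial in $S$ (see [11]). Its memory need not be polynomial. It is *output-polynomial* if its total time is polynomial in $S+|L|$, and *output-quasi-polynomial* if this time is $\exp((\log(S+|L|))^{O(1)})$.

The *interaction graph* has vertex set $N_n$. Distinct vertices $i,j$ are adjacent if $x_ix_j$ has a nonzero coefficient in some criterion. The *star* $K_{1,p}$ has a centre and $p$ leaves. The *broom* $B_p$ is obtained by attaching to this centre a path with $p$ new vertices. Every minor-closed class of graphs has exactly one of the following types:

- **type I:** some star is not in the class;
- **type II:** all stars are in the class, but some broom is not;
- **type III:** all brooms are in the class.

The *quasi-stability radius* $\rho_2$ is the supremum of those $\varepsilon>0$ for which all elements of $L$ stay in the lexicographic set under every real perturbation of the entries of $A$ and $b$ by less than $\varepsilon$. It is $0$ if there is no such $\varepsilon$. The problem is *quasi-stable* if $\rho_2>0$. It is *stable* if sufficiently small perturbations add no new elements to the lexicographic set.

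We use three results of [1]. By [1, Theorem 2],

$$\rho_2=\min_{x'\in L}\ \max_{k\in N_m}\ \min_{x\in X\setminus\{x'\}}\frac{f_k(x)-f_k(x')}{\|x\|_1^2+\|x'\|_1^2+\|x-x'\|_1-2\langle x,x'\rangle^2}.\tag{1}$$

By [1, Corollaries 2 and 1], respectively:

**(Q)** The problem is quasi-stable if and only if every element of $L$ is the unique minimizer of some criterion. In particular, quasi-stability implies $|L|\le m$.

**(St)** If $L\ne X$, the problem is stable if and only if every minimizer of every criterion belongs to $L$.

## 2. PROPERTIES AND LEMMAS

Induction on the length of $\sigma$ gives the first property.

PROPERTY 1. *If $x\in X_\sigma$, then $X_\sigma=\{z\in X: f_k(z)=f_k(x)\text{ for all }k\text{ in }\sigma\}$.*

Given $x\in X$ and $T\subseteq N_m$, start from the empty sequence and append unused indices of $T$, one at a time, for as long as this can be done keeping the sequence admissible for $x$. Denote the result by $\tau(x,T)$. Its construction takes at most $m^2$ tests of admissibility.

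PROPERTY 2. *The sequence $\tau(x,T)$ contains all indices of every sequence that is admissible for $x$ and has its entries in $T$. In particular, $x\in L$ if and only if $\tau(x,N_m)$ is complete.*

Indeed, suppose that $k$ is the first index of such a sequence missing from $\tau=\tau(x,T)$, and let $\sigma$ be the part preceding $k$. By Property 1, $X_\tau\subseteq X_\sigma$. Since $x$ minimizes $f_k$ on $X_\sigma$, it does so on $X_\tau$, and $k$ could have been appended.

PROPERTY 3. *Let $Y=Y_1+\dots+Y_q$ be a Minkowski sum of finite nonempty sets, and let $\sigma,\sigma'$ be complete. Then $\min_\sigma Y=\sum_i\min_\sigma Y_i$. If $\min_\sigma Y=\min_{\sigma'}Y$, then $\min_\sigma Y_i=\min_{\sigma'}Y_i$ for every $i$.*

The first assertion holds because the order is compatible with addition. For the second, note that $\min_\sigma Y_i$ does not exceed $\min_{\sigma'}Y_i$ in the order $\sigma$. One strict inequality would make the sums different.

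PROPERTY 4. *For unconstrained problems with interaction graphs of bounded treewidth:*

*(a) for a given complete $\sigma$, the set $X_\sigma$ can be listed with polynomial delay;*

*(b) given $x'$, $k$, $\alpha$ and $\beta$, the minimum of $f_k(x)$ subject to $\|x\|_1=\alpha$ and $\langle x,x'\rangle=\beta$ can be found in polynomial time.*

Both follow from the standard dynamic programming on a tree decomposition [12]. For (a), use vector values compared in the order $\sigma$. This also solves the problem when some variables are fixed, so backtracking lists all optima. For (b), add two counters to the state.

PROPERTY 5. *Let $\Pi\ge0$ be an integer-valued function on $\mathbf E^n$ with nonempty zero set $X'$. Let $M$ exceed the difference between any two values of each of the functions $g_1,\dots,g_m$ on $\mathbf E^n$. Then the criteria $g_k+M\Pi$ on $\mathbf E^n$ and the criteria $g_k$ on $X'$ have the same optimal sets for every nonempty sequence $\sigma$.*

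This holds because the first criterion of $\sigma$ already excludes all points outside $X'$.

LEMMA 1. *Let $H$ be a graph with $n$ vertices.*

*(a) If $H$ has no $K_{1,p}$ minor, its treewidth is less than $p$ and it has at most $(n+1)^p$ nonempty connected vertex sets. For fixed $p$ these sets can be listed in polynomial time.*

*(b) If $H$ is connected and has no $B_p$ minor, then it has no $K_{1,4p+1}$ minor or it has no path with $2p$ vertices.*

*Proof.* Let $\partial U$ denote the set of vertices outside $U$ that have a neighbour in $U$. A $K_{1,p}$ minor exists exactly when $|\partial U|\ge p$ for some connected set $U$.

(a) Every connected $U$ is a component of $H-\partial U$, and $|\partial U|<p$. This gives the count and the listing. Next, number the vertices of a component as $v_1,v_2,\dots$ so that all sets $U_i=\{v_1,\dots,v_i\}$ are connected. The sets $\{v_i\}\cup\partial U_i$ form a path decomposition with bags of size at most $p$.

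(b) Suppose that $U$ is connected, $|\partial U|\ge4p+1$, and $P$ is a path with $2p$ vertices. Let $U'$ consist of $U$, $P$ and a shortest path between them. The latter path contains at most one vertex of $\partial U$, so $|\partial U'|\ge2p$.

Take a spanning tree of $H[U']$ containing $P$ and delete the middle edge of $P$. One of the two resulting subtrees is adjacent to at least $p$ vertices of $\partial U'$. Contract this subtree. These $p$ vertices and the half of $P$ in the other subtree give a $B_p$ minor. □

We say that a one-point subset of $\mathbb R^m$ has *depth* $0$. A set has *depth* $t\ge1$ if it is a Minkowski sum of finitely many sets, each of which is a union of two sets of depth $t-1$. Since $Y=Y\cup Y$, a set of depth $t-1$ also has depth $t$. Translation preserves depth.

PROPERTY 6. *If the interaction graph has no path with more than $t$ vertices, then its treewidth is less than $t$ and $f(\mathbf E^n)$ has depth $t$.*

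Indeed, a depth-first search forest has at most $t$ levels, and every edge joins a vertex to one of its ancestors. The paths from the roots to the leaves are the bags of a tree decomposition. Up to a constant, $f$ is a sum of functions of the variables of the individual trees. Fixing the root of a tree to $0$ or $1$ leaves a forest with at most $t-1$ levels, and induction on the number of levels applies.

The next lemma is the main step for classes of type II. Fix a sequence $\sigma$ of length $r$ and append $(1,\dots,m)$ to it. The result has $r+m$ *positions*. For $D\subseteq N_r$, let $\sigma[D]$ be the complete sequence obtained by deleting the positions in $D$. Put

$$v(Y,D)=\min\nolimits_{\sigma[D]}Y .$$

We say that $D$ *moves* $Y$ if $v(Y,D)\ne v(Y,\emptyset)$.

LEMMA 2. *Let $Y$ have depth $t$, and let $K\ge3$ be an integer. Suppose that every nonempty $D\subseteq N_r$ moves $Y$, and that the vectors $v(Y,D)$, $D\ne\emptyset$, take at most $K$ values. Then*

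$$r\le(c\ln K)^{2^t},$$

*where $c$ is an absolute constant ($c=2^{314}$ suffices).*

*Proof.* For an integer $j\ge3$, let $D_j$ be a random set containing each element of $N_r$ independently with probability $1-\exp(-2^{-j})$. This probability is at most $2^{-j}$. If $j\le j'$, then $D_j$ is distributed as the union of $2^{j'-j}$ independent copies of $D_{j'}$.

In Steps 1–4, $Y$ denotes an arbitrary finite nonempty subset of $\mathbb R^m$. Put

$$p_j(Y)=\Pr(D_j\text{ moves }Y),\qquad h_j(Y)=\max_W\Pr\big(v(Y,D_j)\in W\big),\qquad h(Y)=\sum_{j\ge3}h_j(Y).$$

The maximum is over sets $W$ of at most $K$ vectors that do not contain $v(Y,\emptyset)$. Clearly $h_j(Y)\le p_j(Y)\le r2^{-j}$. We shall bound $h$ from above by induction on the depth, and from below by the hypothesis of the lemma.

**Step 1. Witnesses.** Suppose that $D$ moves $Y$. Consider the first position outside $D$ at which $v(Y,D)$ and $v(Y,\emptyset)$ differ. We call it the *witness* of $D$ for $Y$. At this position $v(Y,D)$ is smaller. Hence

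$$\text{every }D'\supseteq D\text{ that does not contain the witness also moves }Y.\tag{2}$$

**Step 2. A threshold.** Let $3\le j\le j'$, $\lambda=2^{j'-j}$ and $p=p_{j'}(Y)>0$. Represent $D_j$ as the union of $\lambda$ independent copies of $D_{j'}$. Let $\alpha$ be the number of copies that move $Y$. Let $\beta$ be the number of those among them whose witness lies in the union.

The witness of a copy is determined by that copy and lies outside it. The other copies contain it with probability at most $2^{-j}$. Thus $\mathbb E\beta\le\lambda p2^{-j}$. If the union does not move $Y$, then $\beta=\alpha$ by (2). Chebyshev's and Markov's inequalities give

$$1-p_j(Y)\le\Pr(\alpha\le\lambda p/2)+\Pr(\beta\ge\lambda p/2)\le\frac4{\lambda p}+2^{1-j}.\tag{3}$$

Let $J(Y)$ be the largest $j\ge3$ with $p_j(Y)>1/2$, and let $J(Y)=2$ if there is none. Apply (3) to the pairs $(j,J(Y))$ and $(J(Y)+1,j)$. We obtain

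$$1-p_j(Y)\le2^{j-J(Y)+3}+2^{1-j}\qquad(3\le j\le J(Y)),\tag{4}$$

$$p_j(Y)\le2^{J(Y)+5-j}\qquad(j>J(Y)).\tag{5}$$

**Step 3. Unions.** Let $Y=Y'\cup Y''$, where without loss of generality $v(Y,\emptyset)=v(Y',\emptyset)$. The vector $v(Y,D)$ is always one of $v(Y',D)$ and $v(Y'',D)$.

If $v(Y'',\emptyset)\ne v(Y,\emptyset)$, the equality $v(Y,D)=v(Y'',\emptyset)$ requires $D$ to contain the first position at which these two vectors differ. For $D=D_j$ this has probability at most $2^{-j}$. Therefore $h_j(Y)\le h_j(Y')+h_j(Y'')+2^{-j}$, and

$$h(Y)\le h(Y')+h(Y'')+\tfrac14.\tag{6}$$

**Step 4. Sums.** Let $Y=Y_1+\dots+Y_q$. By Property 3, the value $v(Y,D)$ determines all the values $v(Y_i,D)$. In particular, it determines the set

$$I(D)=\{i:D\text{ moves }Y_i\},$$

and $D$ moves $Y$ exactly when $I(D)\ne\emptyset$. Put $J=J(Y)$, and number the summands so that $J_1=J(Y_1)$ is the largest of the numbers $J(Y_i)$. Then $J_1\le J$. We divide the series $h(Y)$ into three parts.

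The terms with $j>J$ contribute at most $32$, by (5).

For $3\le j\le J_1$, any $K$ values of $v(Y,D)$ correspond to at most $K$ values of $v(Y_1,D)$. Hence $h_j(Y)\le h_j(Y_1)+1-p_j(Y_1)$. By (4), these terms contribute at most $h(Y_1)+16.5$.

Now let $J_1<j\le J$ and $\lambda=2^{J-j}$. For each $D$ that moves $Y$, select an index $i(D)\in I(D)$. Define a measure on $N_q$ by

$$\mu(I)=\Pr\big(D_J\text{ moves }Y\text{ and }i(D_J)\in I\big).$$

Its total mass lies in $(1/2,1]$. By (5), applied to the summands,

$$\mathbb E\,\mu(I(D_j))=\sum_i\mu(\{i\})\,p_j(Y_i)\le2^{J_1+5-j}.$$

Consequently,

$$\Pr\big(\mu(I(D_j))>1/8\big)\le2^{J_1+8-j}.\tag{7}$$

Fix $W$ as in the definition of $h_j(Y)$. Its attainable values correspond to at most $K$ sets $I(D)$. Let $\mathcal I$ be the family of those among them that satisfy $\mu(I)\le1/8$.

Represent $D_j$ as the union of $\lambda$ independent copies of $D_J$. For $I\in\mathcal I$, let $\alpha_I$ count the copies that move $Y$ and whose selected index lies outside $I$. Each copy is counted with probability greater than $3/8$. By Hoeffding's inequality,

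$$\Pr(\alpha_I\le\lambda/4)\le e^{-\lambda/32}.\tag{8}$$

Let $\beta$ count the copies that move $Y$ and whose witness for the selected summand lies in the union. As in Step 2, $\mathbb E\beta\le\lambda2^{-j}$, so

$$\Pr(\beta>\lambda/4)\le2^{2-j}.\tag{9}$$

If $I(D_j)=I\in\mathcal I$, then (2) gives $\beta\ge\alpha_I$. Thus $v(Y,D_j)\in W$ implies the event in (7), the event in (9), or the event in (8) for some $I\in\mathcal I$. Hence

$$h_j(Y)\le2^{J_1+8-j}+2^{2-j}+\min\{1,Ke^{-\lambda/32}\}.$$

Summed over $J_1<j\le J$, the first two terms give at most $257$. In the last term $\lambda$ runs over distinct powers of two. At most $\log_2\ln K+7$ of them are smaller than $64\ln K$. For the others $Ke^{-\lambda/32}\le e^{-\lambda/64}$, and these quantities sum to less than $1$. Adding the three parts, we get

$$h(Y)\le\max_ih(Y_i)+\log_2\ln K+313.5.\tag{10}$$

**Step 5. Conclusion.** Put $\Lambda=\log_2\ln K+314$. A one-point set has $h=0$. By (6), (10) and induction, a set of depth $t$ has $h\le(2^t-1)\Lambda$.

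For the set $Y$ of the lemma, the hypothesis gives

$$h_j(Y)\ge\Pr(D_j\ne\emptyset)=1-\exp(-r2^{-j}).$$

We may assume $r\ge8$. Summing over $3\le j\le\lfloor\log_2r\rfloor$ and using $\sum_{i\ge0}e^{-2^i}<1$, we obtain $h(Y)\ge\log_2r-4$. Therefore $\log_2r\le2^t\Lambda$, which is the assertion. □

## 3. THE LEXICOGRAPHIC SET

In the first theorem $X$ is any finite set and the criteria are arbitrary functions. An *oracle call* returns one element of $X_\sigma$ for a given complete $\sigma$. One call also tests whether a sequence is admissible for $x$: complete the sequence arbitrarily and compare the values of its criteria at $x$ and at the returned solution.

THEOREM 1. *Suppose that each $x\in X$ has a neighbourhood $\mathcal N(x)\subseteq X$ of size at most $\Delta$ such that*

$$f(z)-f(x)\in\operatorname{cone}\{f(x')-f(x):x'\in\mathcal N(x)\}\qquad\text{for all }z\in X.\tag{11}$$

*Then $V$ can be listed without repetition, together with one solution for each vector. After one initial oracle call, each vector requires the listing of one neighbourhood, $O(m^2\Delta)$ oracle calls, and further time polynomial in $m$, $\Delta$ and the encoding lengths of the solutions and their values.*

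*Proof.* We keep a dictionary of the vectors found, with one stored solution for each, and a queue of unprocessed stored solutions. We begin by storing a solution for the order $(1,\dots,m)$.

To process $x$, output $x$ and $f(x)$. Then, for each $x'\in\mathcal N(x)$, compute

$$T=\{k:f_k(x')=f_k(x)\},\qquad\tau=\tau(x,T).$$

For each $l$ with $f_l(x')<f_l(x)$, call the oracle for a complete sequence beginning with $\tau l$. If the resulting vector is new, store it with its solution and put that solution in the queue. The stated bounds are clear, and every output belongs to $V$.

It remains to prove that nothing is missed. We show by induction on the length of $\sigma$ that, on termination, every set $X_\sigma$ contains a stored solution. For complete $\sigma$ this is the required assertion.

The empty sequence is trivial. Suppose that the claim holds for $\sigma$, and fix an index $l$. Among the stored solutions in $X_\sigma$ choose $x$ with the least value of $f_l$. Assume that $x\notin X_{\sigma l}$.

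Then $f(z)-f(x)$ is $\sigma l$-negative for some $z$. The vectors that are not $\sigma l$-negative form a convex cone. By (11), some $x'\in\mathcal N(x)$ therefore has a $\sigma l$-negative difference $f(x')-f(x)$. This difference is not $\sigma$-negative, since $x\in X_\sigma$. Hence

$$f_k(x')=f_k(x)\quad\text{for all }k\text{ in }\sigma,\qquad f_l(x')<f_l(x).$$

Consider the sequence $\tau$ computed for $x$ and $x'$. By Property 2 it contains every index of $\sigma$. By Property 1,

$$x'\in X_\tau\subseteq X_\sigma .$$

The solution $x''$ returned for $\tau l$ thus lies in $X_\sigma$ and satisfies $f_l(x'')\le f_l(x')<f_l(x)$. The stored solution with vector $f(x'')$ has the same two properties. This contradicts the choice of $x$. □

COROLLARY 1. *Let $X$ be the set of incidence vectors of the bases of a matroid given by an independence oracle, and let the criteria be linear. Then $L$ can be listed with polynomial delay, with $m$ part of the input.*

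*Proof.* Let $\mathcal N(x)$ consist of the bases obtained by one exchange. For any two bases $B,B'$ there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that every $B-e+\pi(e)$ is a base [13]. This gives (11).

The greedy algorithm with lexicographic comparisons serves as the oracle. It also works when some elements are required or forbidden. Backtracking therefore lists, with polynomial delay, all bases having a given lexicographic vector. We do this for each vector as it is output. □

THEOREM 2. *Fix a minor-closed class $\mathcal H$. Consider unconstrained problems $Z^m(A,b)$ with interaction graph in $\mathcal H$, where $m$ is part of the input.*

1. *If $\mathcal H$ has type I, then $L$ can be listed with polynomial delay.*
2. *If $\mathcal H$ has type II, then $L$ can be listed in output-quasi-polynomial time. There is no output-polynomial algorithm unless FPT = W[1].*
3. *If $\mathcal H$ has type III, there is no output-polynomial algorithm unless P = NP. There is no output-quasi-polynomial algorithm unless every problem in NP is solvable in quasi-polynomial time.*

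*The negative statements hold even if all criteria have the same matrix, with nonpositive entries, and all coefficients are polynomially bounded.*

*Proof.* **The algorithm for type I.** Let $x^U$ denote the vector obtained from $x$ by flipping the coordinates in $U$. Let $\mathcal N(x)$ consist of all $x^U$ for which $U$ is nonempty and connected in the interaction graph. By Lemma 1(a), this neighbourhood can be listed in polynomial time.

Let $U_1,\dots,U_q$ be the components of the subgraph induced by the coordinates in which $z$ differs from $x$. No monomial involves two of these components, so

$$f(z)-f(x)=\sum_i\big(f(x^{U_i})-f(x)\big).$$

Thus (11) holds. The treewidth is bounded, and Property 4(a) provides the oracle. It also lists all solutions corresponding to each vector produced by Theorem 1.

**The algorithm for type II.** Suppose that $B_p\notin\mathcal H$. By Lemma 1(b), each component of the interaction graph either has no $K_{1,4p+1}$ minor or has no path with more than $t=2p-1$ vertices. In both cases its treewidth is bounded.

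The set $f(\mathbf E^n)$ is the Minkowski sum of the images of the subproblems on the components. By Property 3, the subproblem on any union of components has at most $|V|$ lexicographic vectors.

For a component of the first kind, we find its lexicographic vectors as above. For a component of the second kind, its image $Y$ has depth $t$ by Property 6. For $d=0,1,2,\dots$ compute

$$V_d=\{\min\nolimits_{\sigma(1,\dots,m)}Y:\ \sigma\text{ has length at most }d\}.$$

Stop as soon as

$$d\ge\big(c\lceil\log_2(|V_d|+2)\rceil\big)^{2^t},\tag{12}$$

where $c$ is the constant of Lemma 2.

We claim that $V_d$ then contains all lexicographic vectors of the component. Otherwise, choose a shortest sequence $\sigma$ whose vector lies outside $V_d$. Its length $r$ exceeds $d$, and all its proper subsequences give vectors in $V_d$. Lemma 2 with $K=|V_d|+2$, together with (12), gives $r\le d$. This is a contradiction.

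Since $|V_d|\le|V|$, the procedure stops at some $d=O((\log(|V|+2))^{2^t})$. It takes $(m+1)^{d}S^{O(1)}$ time.

Now combine the components one at a time. A lexicographic vector for the first $i$ components is the sum of one for the first $i-1$ components and one for the $i$-th component. There are at most $|V|^2$ candidates, and Property 2 tests each of them in polynomial time. In the end we know $V$, with an admissible complete sequence for each vector. Property 4(a) then lists $L$.

**The lower bound for type II.** We use Multicoloured Clique. The input is a graph $\Gamma$ with vertex classes $\Gamma_1,\dots,\Gamma_\kappa$, and the question is whether it has a clique with one vertex in each class. This problem is W[1]-hard with parameter $\kappa$ [14].

Introduce variables $y,w_1,\dots,w_\kappa$, and a variable $u_e$ for each nonadjacent pair $e$ of vertices from different classes. Put

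$$\Pi=\sum_eu_e(1-y)+\sum_iy(1-w_i).$$

The graph of $\Pi$ is a star with centre $y$. Its zero set is $Q_0\cup Q_1$, where

$$Q_0=\{y=0,\ u=0,\ w\text{ arbitrary}\},\qquad Q_1=\{y=1,\ w=(1,\dots,1),\ u\text{ arbitrary}\}.$$

By Property 5, it suffices to define linear criteria on $Q_0\cup Q_1$.

For each pair $e=\{a,a'\}$, with its two vertices in a fixed order, put $\varphi_{e,a}=u_e$ and $\varphi_{e,a'}=y-u_e$. The criteria are

$$g_a=1-w_i+\sum_{e\ni a}\varphi_{e,a}\qquad(a\in\Gamma_i,\ i\in N_\kappa),$$

$$g_*=2\sum_iw_i-y,$$

$$g^\xi=\|w-\xi\|_1+(\kappa+1)y\qquad(\xi\in\mathbf E^\kappa).$$

Each point of $Q_0$ is the unique minimizer of some $g^\xi$, so $Q_0\subseteq L$. Let $x^0$ be the point of $Q_0$ with $w=(1,\dots,1)$. All the criteria $g_a$ are nonnegative on $Q_0\cup Q_1$ and vanish at $x^0$. We claim that

$$L\cap Q_1\ne\emptyset\iff\Gamma\text{ has a multicoloured clique}.\tag{13}$$

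Given such a clique, begin the order with the criteria of its vertices. They vanish simultaneously at $x^0$, at no other point of $Q_0$, and at some point of $Q_1$. Put $g_*$ next. It equals $2\kappa$ at $x^0$ and $2\kappa-1$ on $Q_1$, so only points of $Q_1$ survive.

Conversely, let $x\in Q_1$ be optimal for a complete sequence, and let $\sigma$ be the longest initial part consisting of criteria $g_a$. The optimal set for $\sigma$ is the common zero set of these criteria. It contains both $x$ and $x^0$. Since $\varphi_{e,a}+\varphi_{e,a'}=1$ on $Q_1$, any two vertices of $\sigma$ from different classes are adjacent.

The next criterion cannot be $g^\xi$, because $g^\xi(x^0)<g^\xi(x)$. Hence it is $g_*$. If $\sigma$ contained no vertex of some class $\Gamma_i$, then changing $w_i$ to $0$ in $x^0$ would give a point that is optimal for $\sigma$ and has $g_*=2\kappa-2<g_*(x)$. This is impossible. So $\sigma$ meets every class, and (13) follows.

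The constructed problem has size polynomial in $2^\kappa+|\Gamma|$. If there is no clique, then $|L|=2^\kappa$. Run an output-polynomial algorithm for the time allowed by this output size. There is no clique exactly when it halts with output $Q_0$. This decides Multicoloured Clique in time $(2^\kappa+|\Gamma|)^{O(1)}$, which implies FPT = W[1].

**The lower bound for type III.** Take a 3-CNF formula with variables $u_1,\dots,u_\nu$, $\nu\ge2$, and nonempty clauses $C_1,\dots,C_q$. Introduce further variables $y,z_1,\dots,z_{q-1}$. Write $z_0=y$, $z_q=1$ and $w_j=z_j-z_{j-1}$ for $j\in N_q$. Put

$$\Pi=\sum_{i=1}^{\nu}u_i(1-y)+\sum_{j=1}^{q-1}z_{j-1}(1-z_j).$$

The graph of $\Pi$ is a subgraph of a broom. Its zeros are of two kinds:

- the points $x^j$, $j\in N_q$, at which $y=0$, $u=0$ and $w$ is the $j$-th unit vector;
- the points $x(u)$, $u\in\mathbf E^\nu$, at which $y=1$ and $w=0$.

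For a literal $\ell$ put $\varphi_\ell=y-u_i$ if $\ell=u_i$, and $\varphi_\ell=u_i$ if $\ell=\bar u_i$. Thus $\varphi_\ell$ vanishes at every $x^j$, and at $x(u)$ it equals $1$ exactly when $\ell$ is false. Apply Property 5 to the criteria

$$g_\ell=2\varphi_\ell+\sum_{j:\ \ell\in C_j}w_j\quad(\ell\text{ a literal}),\qquad g^j=1-w_j\quad(j\in N_q).$$

Among the zeros of $\Pi$, the point $x^j$ is the unique minimizer of $g^j$.

If $u$ violates $C_j$, then $x^j$ is at least as good as $x(u)$ in every criterion, and is better in the criteria of the literals of $C_j$. Hence $x(u)\notin L$.

If $u$ satisfies the formula, begin the order with the criteria of its true literals. They are nonnegative on the zero set of $\Pi$, and $x(u)$ is their only common zero there. Therefore

$$L=\{x^1,\dots,x^q\}\cup\{x(u):u\text{ satisfies the formula}\}.\tag{14}$$

Running a listing algorithm for the time allowed by output size $q$ decides satisfiability. This gives both assertions of part 3.

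In both constructions the only quadratic terms are those of the common penalty $M\Pi$. Their coefficients are nonpositive, and $M$ can be chosen polynomially bounded. □

The last construction also shows that, in Corollary 1, matroids cannot be replaced by arbitrary polynomially solvable linear problems.

COROLLARY 2. *Unless P = NP, there is no output-polynomial algorithm for the lexicographic set of the vector shortest path problem with $m$ part of the input, even on acyclic series-parallel networks.*

*Proof.* Join the source to the sink by $q$ arcs whose cost vectors are those of the points $x^j$. Join them also by a chain of $\nu$ pairs of parallel arcs, the $i$-th pair representing the two values of $u_i$. The vector of $x(u)$ is a sum of terms, each depending on a single $u_i$, so the costs can be assigned to make the corresponding path have this vector. Now use (14). □

## 4. THE QUASI-STABILITY RADIUS

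THEOREM 3. *Under the assumptions of Theorem 2 the following hold.*

1. *For type I, the radius $\rho_2$ can be computed exactly in polynomial time.*
2. *For type II, it can be computed exactly in quasi-polynomial time. Quasi-stability cannot be recognized in polynomial time unless FPT = W[1].*
3. *For type III, recognizing quasi-stability is coNP-hard.*

*Proof.* Run the algorithm of Theorem 2. Interrupt it as soon as it has found more than $m$ lexicographic optima, or more than $m$ lexicographic vectors of one of its subproblems. In either case $|L|>m$, and $\rho_2=0$ by (Q).

For type I this takes polynomial time. For type II, condition (12) bounds the lengths of the sequences examined by $O((\log(m+2))^{2^t})$, so the time is quasi-polynomial in $S$.

If there is no interruption, we know $L$, and $|L|\le m$. Fix $x'\in L$ and $k\in N_m$. The denominator in (1) depends only on $\alpha=\|x\|_1$ and $\beta=\langle x,x'\rangle$, because

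$$\|x-x'\|_1=\alpha+\|x'\|_1-2\beta .$$

The condition $x\ne x'$ excludes exactly the pair $\alpha=\beta=\|x'\|_1$. For each of the remaining $O(n^2)$ pairs, Property 4(b) finds the least numerator. Thus (1) can be evaluated in polynomial time.

For the lower bounds we apply (Q) to the two constructions of Theorem 2.

In the first construction every point of $Q_0$ is the unique minimizer of a criterion. No point of $Q_1$ is, since every criterion attains its minimum on $Q_0$. By (13), the problem is quasi-stable exactly when $\Gamma$ has no multicoloured clique.

In the second construction every $x^j$ is the unique minimizer of a criterion. No $x(u)$ is: it does not minimize any $g^j$, and flipping a variable not involved in $\ell$ preserves the value of $g_\ell$. By (14), the problem is quasi-stable exactly when the formula is unsatisfiable. □

The lower bounds concern the positivity of $\rho_2$. They therefore also apply to its approximation within any multiplicative factor.

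For stability and for counting, hardness appears already when the interaction graph has no edges.

THEOREM 4. *For unconstrained problems with $A=0$ and $m$ part of the input, recognizing stability is coNP-hard, and computing $|L|$ is #P-hard.*

*Proof.* Take a 3-CNF formula in $u_1,\dots,u_\nu$ with no complementary literals in a clause. Let $\psi_\ell(u)$ be the affine function equal to $1$ when the literal $\ell$ is true and to $0$ otherwise. Add two variables $y,z$. Use the criterion $z$ and the criteria

$$z+(1-y)+(1-\psi_\ell(u))\quad(\ell\text{ a literal}),\qquad z+y+\sum_{\ell\in C}\psi_\ell(u)\quad(C\text{ a clause}).$$

Every criterion has minimum $0$ and attains it only when $z=0$. So the union of the optimal sets of the criteria is $\{z=0\}$, and $L\ne X$.

A point with $z=0$, $y=1$ belongs to $L$: put the criteria of its true literals first. A point with $z=0$, $y=0$ that violates a clause also belongs to $L$: put the criterion of this clause first and those of the true literals next.

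A point with $z=0$, $y=0$ that satisfies the formula has a positive value of every criterion except $z$. In any order it is eliminated by the first such criterion.

Thus $|L|$ equals $2^{\nu+1}$ minus the number of satisfying assignments, which is #P-hard to compute [15]. By (St), the problem is stable exactly when this number is zero. □

We close with an example showing that the evaluation of (1) in Theorem 3 cannot be replaced by counting the lexicographic optima. Let $n=m=2$ and $X=\mathbf E^2$. Consider the vector criteria

$$f^{(1)}(x)=(x_1,\ x_2),\qquad f^{(2)}(x)=(x_1+x_2,\ x_2).$$

In both problems $L=\{(0,0)\}$, and formula (1) gives

$$\rho_2^{(1)}=0,\qquad\rho_2^{(2)}=\min\{\tfrac12,\tfrac26\}=\tfrac13 .$$

Hence the inequality $|L|\le m$, stated as a criterion of quasi-stability in [1, Corollary 4], is necessary but not sufficient. Only its necessity was used above.
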